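# Sum-of-Squares Limits for Hypergraphic Planted Clique and Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the power of the sum-of-squares (SoS) hierarchy for hypergraphic planted clique (HPC) and for tensor clustering with a planted block. For fixed $d\ge2$ and $0<\gamma<1/2$, we prove that the SoS degree needed to refute a clique of size $N^\gamma$ in the random $d$-uniform hypergraph $\mathcal G_d(N,1/2)$ is $\Theta((\log N)^{1/(d-1)})$. Thus SoS does no better than exhaustive search, up to a constant factor in the degree. The lower bound enforces the clique size exactly, and it stays tight over a polynomial range of edge densities.

For Gaussian constant high-order clustering with equal dimensions and sparsities, we identify the signal exponent at which the SoS relaxation of maximum likelihood breaks down. For $d\ge3$ and cluster sides polynomially larger than $\sqrt n$, this relaxation fails at polynomial degree in a region where a spectral method is known to succeed.

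Both results follow from one positivity argument, which avoids graph matrices. We reveal the data along Brownian motions and track the Schur complements of the moment matrix.

## 1 Introduction

Many inference problems on tensors appear to need much more signal for efficient algorithms than for exhaustive search. Luo and Zhang (2020a) mapped these gaps for high-order clustering. Their computational lower bounds rest on two conjectures. The first says that a clique of size $N^{1/2-\epsilon}$ planted in a random hypergraph cannot be detected in polynomial time. The second concerns recovery of a hypergraphic planted dense subgraph (HPDS).

They supported the first conjecture with lower bounds for the Metropolis process and for low-degree polynomials. In a companion note (Luo and Zhang, 2020b, Challenges 2 and 3) they asked for evidence from the SoS hierarchy, and asked how the hardness of HPC compares with that of planted clique in graphs. Lower bounds for graphs do not answer the first question, because the known reduction goes from hypergraphs to graphs.

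This paper answers the first question, and answers the second within the SoS hierarchy.

### 1.1 Problem Formulations

A *pseudo-expectation of degree $2D$* on $\{0,1\}^N$ is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2D$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le D$. It *satisfies* $g=0$ if $\tilde{\mathbb E}[gf]=0$ whenever $\deg f+\deg g\le2D$. These conditions form a semidefinite program of size $N^{O(D)}$.

In $G\sim\mathcal G_d(N,q)$, each $d$-subset of $[N]$ is an edge independently with probability $q$. Write $x_S=\prod_{v\in S}x_v$ and $|x|=\sum_vx_v$. The **clique system** is
$$x_e=0\ \text{ for every non-edge } e,\qquad |x|=\kappa. \tag{1}$$
Let $\operatorname{Deg}(G,\kappa)$ be the least even degree at which no pseudo-expectation satisfies (1).

In **constant high-order clustering (CHC)** we observe an order-$d$ tensor of side $n$,
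$$\mathcal Y=\lambda\,\mathbf 1_{I_1}\circ\cdots\circ\mathbf 1_{I_d}+\mathcal Z,\qquad |I_1|=\cdots=|I_d|=k,$$
where $\mathcal Z$ has independent standard normal entries. The SoS relaxation of maximum likelihood is
$$V_D(\mathcal Y)=\max\ \tilde{\mathbb E}\,\langle\mathcal Y,u_1\circ\cdots\circ u_d\rangle. \tag{2}$$
The maximum is over degree-$2D$ pseudo-expectations in $u_1,\dots,u_d\in\{0,1\}^n$ that satisfy $|u_l|=k$ for every $l$.

### 1.2 Main Results

The order $d\ge2$ is fixed throughout. Put $\Delta_q=(\log N/\log(1/q))^{1/(d-1)}$.

**Theorem 1 (SoS Degree of HPC).** *For each $\gamma\in(0,1/2)$ there is $\delta>0$ with the following property. If $1\le\Delta_q\le N^\delta$, then with high probability $G\sim\mathcal G_d(N,q)$ satisfies*
$$\operatorname{Deg}(G,\lfloor N^\gamma\rfloor)=\Theta(\Delta_q),$$
*with constants depending only on $d$ and $\gamma$. For $q=1/2$ the degree is $\Theta((\log N)^{1/(d-1)})$.*

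For CHC we use the regime
$$k=\lfloor n^\alpha\rfloor,\quad 0<\alpha<1,\quad \lambda=n^{-\beta},\qquad \beta^*:=\tfrac d2\left(\alpha-\tfrac12\right)\vee0. \tag{3}$$

**Theorem 2 (Informal: SoS Phase Transition in CHC).** *Under (3), the following hold with high probability.*

*(i) If $\beta<\beta^*$, every maximizer of (2) concentrates on the planted cluster, already at $D=d$.*

*(ii) If $\beta>\beta^*$, then for $d\le D\le n^\delta$ and some $\delta>0$, program (2) has a nearly optimal solution that depends only on the noise.*

Table 1 compares $\beta^*$ with the polynomial-time thresholds of Luo and Zhang (2020a). Their lower bounds are conditional on their two conjectures.

| Task | Succeeds for $\beta$ below |
|---|---|
| CHC detection | $d(\alpha-1/2)\vee0$ |
| CHC recovery | $(d-1)(\alpha-1/2)\vee0$ |
| Rank-one (signed) clustering | $\frac d2(\alpha-1/2)\vee0$ |
| CHC through program (2), this paper | $\frac d2(\alpha-1/2)\vee0$ |

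*Table 1. Signal exponents under (3). Larger $\beta$ means weaker signal.*

### 1.3 Comparison with the Graph Case and Our Contributions

**(Degree)** Graphs need degree $\Theta(\log N)$, while 3-uniform hypergraphs need only $\Theta(\sqrt{\log N})$. Every order defeats constant-degree SoS, and the required degree decreases strictly with $d$.

**(Phase transitions)** For $d=2$, program (2) reaches the recovery threshold. For $d\ge3$ and $\alpha>1/2$ it does not. When $\frac d2(\alpha-\frac12)<\beta<(d-1)(\alpha-\frac12)$, it fails although the Aggregated-SVD of Luo and Zhang recovers the cluster exactly.

**(Proof techniques)** The usual way to prove positivity is to expand the moment matrix into graph matrices, factor it along vertex separators, and correct the factorization recursively. We bound the power series of its *inverse* instead. This keeps the truncated matrix nonsingular along a path that starts at a positive definite matrix. The bound comes from a closed system of stochastic equations for Schur complements.

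### 1.4 Related Literature

The closest work is Barak et al. (2019). For graphs with $q=1/2$, they proved a degree lower bound $\Omega(\epsilon^2\log N)$ at clique size $N^{1/2-\epsilon}$, with the size constraint holding only in expectation. Our starting functional (6) is their pseudo-calibrated one, written for hypergraphs. Pang (2021) enforced the exact size for graphs with a $\log\log N$ loss in the degree. Like Meka, Potechin and Wigderson (2015) and Pang, we derive the lower moments from the top ones.

Other results for graphs include sparse independent set (Jones et al., 2021), densest subgraph (Jones et al., 2023), and an $\Omega(\sqrt N)$ bound at degree four (Xu et al., 2026). For hypergraph cliques, upper bounds are given by Guruswami, Kothari and Manohar (2022) and Kothari et al. (2026). We know of no earlier SoS lower bound near $\sqrt N$ for $d\ge3$.

Hopkins et al. (2017) and Potechin and Rajendran (2020) give SoS lower bounds for tensor PCA, a polynomial factor below the threshold. Our clustering bound covers sparse nonnegative vectors with exact size constraints, and loses only logarithms at constant degree. The matching certificate follows Hopkins, Shi and Steurer (2015). Gaps between detection and refutation were studied by Dhawan, Mao and Wein (2023) and Bresler and Jiang (2023). Low-degree recovery thresholds for hypergraphs are studied by Fu and Sohn (2026).

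Several ideas come from elsewhere:

- Brownian tilting comes from stochastic localization (Eldan, 2013).
- Induction over pinnings is familiar from spectral independence (Anari, Liu and Oveis Gharan, 2020).
- Identity (10) is a multivariate relative of the Christoffel transformation of orthogonal polynomials.
- The centered designs in Appendix C follow Brennan and Bresler (2020) and Bresler and Jiang (2023).

### 1.5 Organization

Section 2 fixes notation and Section 3 states the inverse bound. Sections 4 and 5 treat cliques and clustering. Section 6 discusses limitations. The proofs are in the supplement.

## 2 Notation and Definitions

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and $(y)_j=y(y-1)\cdots(y-j+1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

For a formal power series $F$, $[z^i]F$ is its $i$th coefficient and $F^{\le\tau}$ is its truncation at order $\tau$. Inner products extend bilinearly to formal series, and transposes act on each coefficient. For operators $F_e$ with a common domain, $\operatorname{col}_e(F_e)$ is the operator $u\mapsto(F_eu)_e$.

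## 3 Randomly Tilted Product Measures: Inverse Moment Matrices

Partition $N$ vertices into blocks. Let $\nu$ be one of two laws on $x\in\{0,1\}^N$, each with independent blocks.

- **Bernoulli:** blocks are singletons and $x_v\sim\mathrm{Bern}(p)$.
- **One-hot:** each block has $1/p$ vertices and selects exactly one of them uniformly.

A vertex set is *admissible* if its vertices lie in distinct blocks. Let $H_j\subset L^2(\nu)$ be spanned by the products of mean-zero functions of $j$ distinct blocks. The orthogonal sum $P_D=H_0\oplus\cdots\oplus H_D$ is the space of polynomials of degree at most $D$.

Let $e$ range over any family of admissible $d$-sets, and let $B_e$ be independent Brownian motions on $[0,1]$. Suppose the processes $W_e(s)\in\mathbb R[[z]]$ satisfy
$$W_e(0)=1,\qquad dW_e=W_e\,\psi_e\,dB_e, \tag{4}$$
where $\psi_e$ is predictable, has zero constant term, and obeys $|[z^i]\psi_e|\le\sigma2^{1-i}$. Define
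$$w(x)=\prod_e\bigl(1+(W_e-1)x_e\bigr),\qquad \mu[f]=\mathbb E_\nu[wf].$$
The moment operator $\Lambda$ on $P_D$ is given by $\langle f,\Lambda g\rangle=\mu[fg]$. Its constant term is the identity, so it has a formal inverse.

**Theorem 3 (Inverse Bound).** *Let $N\ge C$, $1/N\le p\le1/2$ and $1\le D\le\tau$. Suppose*
$$\sigma^2(Np^2+\tau)^d\,\tau\log N\le c. \tag{5}$$
*With probability at least $1-N^{-10d\tau}$, at time $1$,*
$$\max_{i\le\tau}\|[z^i]\Lambda\|\le N^{5D},\qquad \max_{i\le\tau}\|[z^i]\Lambda^{-1}\|\le N^{5D},\qquad \sum_{i=1}^\tau\bigl|[z^i]\mu[1]\bigr|\le\tfrac12 .$$

The bound $N^{5D}$ does not grow with $i$. The next lemma turns this into nonsingularity.

**Lemma 1.** *Let $F,F'$ be square matrix polynomials of degree at most $\tau$, with coefficients of norm at most $K$. Suppose $FF'\equiv\mathrm{Id}\pmod{z^h}$. If $0<z_0\le1$ and $(\tau+1)^2K^2z_0^h\le1/2$, then $F(z)$ is invertible and $\|F(z)^{-1}\|\le2(\tau+1)K$ for all $z\in[0,z_0]$.*

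## 4 Hypergraphic Planted Clique: Degree Lower and Upper Bounds

**Theorem 4 (SoS Lower Bound for HPC).** *Let $q\in(0,1)$ and $\epsilon\in(0,1/4]$. Let $D$ be an integer with*
$$1\le D\le c\,\epsilon\min\left\{\left(\frac{\epsilon\log N}{\log(1/q)}\right)^{1/(d-1)},\ N^{\epsilon/64}\right\}.$$
*With probability at least $1-N^{-10}$ over $G\sim\mathcal G_d(N,q)$, system (1) has a degree-$2D$ pseudo-expectation for every integer $\kappa\in[2D,N^{1/2-\epsilon}]$.*

Planting a clique only removes constraints. The same pseudo-expectation therefore remains feasible after planting, and it is independent of the planted set.

**Proposition 1 (Upper Bound).** *Let $s=d\vee\lceil(2d^d)^{1/(d-1)}\Delta_q\rceil$. With probability at least $1-N^{-s}$, we have $\operatorname{Deg}(G,\kappa)\le s+1$ for every integer $\kappa\ge s$.*

Theorem 1 follows by taking $\epsilon=\min(1/4,1/2-\gamma)$ and $\delta=\min(\gamma/2,\epsilon/64)$. If Theorem 4 permits no $D\ge1$, then $\Delta_q$ is bounded and the lower bound is trivial.

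We now describe the construction. Put $\zeta_e=\mathbf 1\{e\in G\}/q-1$ and $w(T)=\prod_{e\subseteq T}(1+\zeta_e)$. For a family $H$ of $d$-sets with vertex set $V(H)$, put $\zeta_H=\prod_{e\in H}\zeta_e$. Then
$$\sum_{T\supseteq S}p^{|T|}(1-p)^{N-|T|}w(T)=\sum_H\zeta_H\,p^{|S\cup V(H)|}.$$
Truncating this polynomial in $p$ defines
$$L_p[x_S]=\sum_{H:\ |S\cup V(H)|\le\tau}\zeta_H\,p^{|S\cup V(H)|}. \tag{6}$$
If $S$ contains a non-edge, the polynomial is identically zero, so $L_p[x_S]=0$.

Let $w_I(T)=\prod_{e\subseteq T,\,e\not\subseteq I}(1+\zeta_e)$. For all sets $I,J$ of size at most $\ell$, cliques or not, define
$$M(I,J)=\sum_{T\supseteq I\cup J}p^{|T\setminus I|}(1-p)^{N-|T|}w_I(T).$$
Multiplying row $I$ by $p^{|I|}w(I)$ gives the untruncated moment matrix. Write $M=\sum_tp^tM_t$. Since $M_0(I,J)=\mathbf 1\{J\subseteq I\}$ is unipotent, there is a formal inverse $M^{-1}=\sum_tp^tC_t$.

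**Lemma 2.** *For all $N,q$, $\ell\ge1$ and $t\ge0$, every entry of $M_t$ and of $C_t$ has second moment at most $27^t\,\Gamma^2N^{t+18\ell}$, where*
$$\Gamma=(\ell+t+2)^{\ell+6t}\,q^{-t(\ell+t)^{d-1}}.$$

**Lemma 3.** *Let $0<\epsilon\le1/4$, $p_0=N^{-1/2-\epsilon/2}$ and $L=L_{p_0}$. Suppose $1\le\ell\le\epsilon\tau/160$ and*
$$(2\tau+2)^8\,q^{-(2\tau)^{d-1}}\le N^{\epsilon/4}. \tag{7}$$
*Then $\|L[x_S]\|_{L^2}\le N^{11\ell}$ for $|S|\le2\ell$. Moreover, with probability at least $1-N^{-11\ell}$:*

*(a) $L[g^2]\ge N^{-20\ell}\sum_{\text{cliques }I}g_I^2$ for every $g=\sum_{|I|\le\ell}g_Ix_I$;*

*(b) $|L[x_S]|\le N^{19\ell}$ for every $|S|\le2\ell$.*

Lemma 3 gives positivity. The exact size constraint is then imposed by formally sampling $\kappa$ vertices from the larger pseudo-clique described by $L$.

## 5 High-order Clustering: Value and Phase Transition of the Relaxation

**Theorem 5 (SoS Value on Pure Noise).** *Let $n\ge C$, $1\le k\le n/8$ and $D\ge d$. Put $V^*=k^d(1\wedge\sqrt n/k)^{d/2}$. Then $\operatorname{Var}V_D(\mathcal Z)\le k^d$ and*
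$$\frac{c\,V^*}{D^{(d+1)/2}\log^{d+1}n}-k^{d/2}\ \le\ \mathbb EV_D(\mathcal Z)\ \le\ \mathbb E|V_D(\mathcal Z)|\ \le\ C\,V^*\sqrt{\log n}.$$

**Theorem 6 (Phase Transition).** *Assume (3). The following hold with high probability.*

*(i) If $\beta<\beta^*$ and $D\ge d$, every maximizer of (2) satisfies*
$$\tilde{\mathbb E}\prod_l\langle\mathbf 1_{I_l},u_l\rangle\ge(1-o(1))k^d.$$

*(ii) If $\beta>\beta^*$ and $d\le D\le n^\delta$, for a suitable $\delta=\delta(d,\alpha,\beta)>0$, then $V_D(\mathcal Z)\ge n^\delta\lambda k^d$. Any maximizer for $\mathcal Z$ has objective at least $(1-n^{-\delta})V_D(\mathcal Y)$ on $\mathcal Y$.*

*(iii) Keep the conditions of (ii), fix $q_2\in(0,1)$, and let $G_0\sim\mathcal G_d(dn,q_2)$. Form an HPDS instance $G$ by adding random edges inside an independent $dk$-set $K$, raising the edge probability there to $q_2+\lambda$. Some degree-$2D$ pseudo-expectation that satisfies $|x|=dk$ and depends only on $G_0$ has $\tilde{\mathbb E}\sum_{e\in G}x_e$ larger than the number of edges inside $K$.*

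For fixed $q_2$ and $1/2\le\alpha<1$, part (iii) covers the whole range $\beta>(d-1)(\alpha-1/2)$ of the HPDS recovery conjecture.

## 6 Discussion and Future Work

These results are unconditional, but they concern specific programs. They do not prove either hardness conjecture for all polynomial-time algorithms.

We have not optimized the dependence on $\epsilon$ in Theorem 4 or on $D$ in Theorem 5. For $d\ge3$, Theorem 6 does not locate the recovery threshold, since the program also fails in part of the easy region. It would be interesting to add the aggregated statistics to (2) as constraints and determine the threshold of that stronger program.

# Supplement

## A Proofs for Inverse Moment Matrices

### A.1 Proof of Theorem 3

For a series of operators, set $|F|_i=\max_{a\le i}(a+1)^2\|[z^a]F\|$. Since $\sum_{a+b=i}\frac{(i+1)^2}{(a+1)^2(b+1)^2}\le\frac{4\pi^2}{6}<7$, we have
$$|FF'|_i\le7|F|_i|F'|_i,\qquad |F-\mathrm{Id}|_i\le\tfrac1{14}\ \Rightarrow\ |F|_i,\,|F^{-1}|_i\le2. \tag{8}$$
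For a block-diagonal series, $|\cdot|_i$ is the maximum over the blocks. Because $\psi_e$ has zero constant term and geometrically decaying coefficients,
$$|\operatorname{col}_e(\psi_eF_e)|_i\le C\sigma\,|\operatorname{col}_e(F_e)|_{i-1}. \tag{9}$$

**Step 1 (Orthogonal polynomials under pinning).** For admissible $I$, let $H^I_j\subseteq H_j$ and $P_j^I\subseteq P_j$ consist of the functions that do not depend on the blocks meeting $I$. On such functions put $\mu^I[f]=p^{-|I|}\mu[x_If]$. Its constant term in $z$ is $\mathbb E_\nu f$.

Formal Gram–Schmidt therefore applies. For each $u\in H_j^I$ there is a unique $\Pi_j^Iu\in P^I_j[[z]]$ that has degree-$j$ component $u$ and is $\mu^I$-orthogonal to $P_{j-1}^I$. Define the Schur complement $Q_j^I$ on $H_j^I$ by
$$\langle u',Q_j^Iu\rangle=\mu^I[\Pi_j^Iu'\cdot\Pi_j^Iu].$$

Let $v$ lie in a block not meeting $I$, and put $h_v=(x_v-p)/\sqrt p$. Define three operators:

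- $S_v$ is $\sqrt p$ times the orthogonal projection $H_j^I\to H_j^{I+v}$.
- $\partial_v:H_j^I\to H_{j-1}^{I+v}$ is the transpose of multiplication by $h_v$.
- $T_v=(Q_{j-1}^{I+v})^{-1}\partial_vQ_j^I$, with $T_v=0$ when $j=0$.

On the mean-zero functions of one block, $\sum_vh_vh_v^\top=\theta\,\mathrm{Id}$. Here $\theta=1-p$ in the Bernoulli case and $\theta=1$ in the one-hot case. Hence $\sum_v\partial_v^\top\partial_v=\theta j\,\mathrm{Id}$ on $H_j^I$. For $j\le D$ we obtain
$$\|S_v\|\le\sqrt p,\quad\|\operatorname{col}_vS_v\|\le\sqrt{Np},\quad\|\partial_v\|\le1,\quad\|\operatorname{col}_v\partial_v\|\le\sqrt D.$$

**Step 2 (The pinning identity).** Write $f|_v$ for the restriction of $f$ to $x_v=1$. We claim that
$$\sqrt p\,(\Pi_j^Iu)|_v=\Pi_j^{I+v}S_vu+\Pi_{j-1}^{I+v}T_vu. \tag{10}$$
Components that involve the block of $v$ lose one degree under restriction. So the two sides have the same degree-$j$ component.

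Next take $g\in P_{j-1}^{I+v}$ with degree-$(j-1)$ component $g_{j-1}$. The degree-$j$ component of $x_vg$ is $\sqrt p\,h_vg_{j-1}$. Thus
$$\mu^{I+v}\bigl[\sqrt p\,(\Pi_j^Iu)|_v\,g\bigr]=p^{-1/2}\mu^I[\Pi_j^Iu\cdot x_vg]=\langle\partial_vQ_j^Iu,g_{j-1}\rangle .$$
The right side of (10) has the same pairing with $g$. The pairing is nondegenerate on $P_{j-1}^{I+v}$, so (10) follows.

**Step 3 (A closed system).** Let $e$ be a vertex set with $|e|\le d$, and let $l\le j$. If $I\cup e$ is admissible, define $G^I_{e,l,j}:H_j^I\to H_l^I$ by
$$\langle u',G^I_{e,l,j}u\rangle=\mu^I[x_{e\setminus I}\,\Pi_l^Iu'\,\Pi_j^Iu].$$
Otherwise set it to zero.

List $e\setminus I=\{v_1,\dots,v_a\}$ in increasing order. For a word $\omega\in\{S,T\}^a$, let $R_{e,\omega}$ apply the indicated operators at $v_1,\dots,v_a$ in turn. Let $|\omega|$ count the letters $T$. Applying (10) $a$ times to each factor gives
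$$G^I_{e,l,j}=\sum_{\omega,\omega':\ l-|\omega'|=j-|\omega|\ge0}R_{e,\omega'}^\top\,Q^{I\cup e}_{j-|\omega|}\,R_{e,\omega}. \tag{11}$$
In particular, $G^I_{e,l,j}=0$ when $l<j-|e|$.

By (4), $dw=w\sum_e\psi_ex_e\,dB_e$. In the coordinates $(\Pi_0^I,\dots,\Pi_j^I)$, the moment operator is $\operatorname{diag}(Q_0^I,\dots,Q_j^I)$. A symmetric perturbation $E$ changes its last Schur complement by
$$E_{jj}-\sum_{l<j}E_{lj}^\top(Q_l^I)^{-1}E_{lj}+O(E^3).$$
Each coefficient of $Q_j^I$ is a polynomial in finitely many coefficients of the moment operator. Itô's formula thus gives $Q_j^I(0)=\mathrm{Id}$ and
$$dQ_j^I=\sum_e\psi_eG^I_{e,j,j}\,dB_e-\sum_{l<j}\sum_e\psi_e^2\,(G^I_{e,l,j})^\top(Q_l^I)^{-1}G^I_{e,l,j}\,ds. \tag{12}$$

**Step 4 (Variance bound).** Let $\mathcal A_i$ be the event that $|Q_j^I(s)-\mathrm{Id}|_i\le1/14$ for all $s\le1$, all $j\le D$, and all admissible $I$ with $|I|\le d(\tau-i)+2D$. The event $\mathcal A_0$ always holds.

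Assume $\mathcal A_{i-1}$ and let $|I|\le d(\tau-i)+2D$. Every Schur complement in (11) is then controlled to order $i-1$. By (8),
$$|T_v|_{i-1}\le C,\qquad|\operatorname{col}_vT_v|_{i-1}\le C\sqrt D.$$
Fix $a,\omega,\omega'$. Since $l\le j$, we have $|\omega'|\le|\omega|$. Therefore
$$\max_e|R_{e,\omega'}^\top Q^{I\cup e}_{j-|\omega|}|_{i-1}\le Cp^{(a-|\omega'|)/2}\le Cp^{(a-|\omega|)/2}.$$
For the right factor, stack over $v_1$, then over $v_2$, and so on. Each tuple arises from at most $|I|^{d-a}$ of the $d$-sets $e$, so
$$|\operatorname{col}_eR_{e,\omega}|_{i-1}\le C\,(Np)^{(a-|\omega|)/2}D^{|\omega|/2}|I|^{(d-a)/2}.$$
Multiply these two bounds and sum over the boundedly many choices of $a,\omega,\omega'$. With $\Theta=Np^2+\tau$, this gives
$$|\operatorname{col}_eG^I_{e,l,j}|_{i-1}\le C\,\Theta^{d/2}\qquad(l\le j). \tag{13}$$

**Step 5 (Induction on the order).** We use a standard inequality (see Bacry, Gaïffas and Muzy, 2018). Let $X_s=\sum_e\int_0^sF_e\,dB_e$, where the $F_e$ are predictable symmetric $m\times m$ matrices with $\|\sum_eF_e^2\|\le v$. Then
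$$\mathbb P\Bigl(\sup_{s\le1}\|X_s\|\ge y\Bigr)\le2m\,e^{-y^2/(2v)}.$$
To see this, note that the second derivative of $\operatorname{tr}e^{\eta X}$ in direction $F$ is at most $\eta^2\operatorname{tr}(e^{\eta X}F^2)$. So $e^{-\eta^2vs/2}\operatorname{tr}e^{\eta X_s}$ is a nonnegative supermartingale. Now take $\eta=\pm y/v$.

On $\mathcal A_{i-1}$, equations (8), (9) and (13) bound the drift of (12) by $C\sigma^2\Theta^d\le1/28$ in $|\cdot|_i$.

For the martingale part, take $F_e=(i+1)^2[z^i](\psi_eG^I_{e,j,j})$. On $\mathcal A_{i-1}$ we have $\|\sum_eF_e^2\|\le v:=C\sigma^2\Theta^d$ at all times. Set the integrand to zero whenever this bound fails. The new integrand is predictable, and the integral is almost surely unchanged on $\mathcal A_{i-1}$.

Apply the inequality with $y=1/28$ and $m\le N^D$. A union bound over $I$ and $j$ gives
$$\mathbb P(\mathcal A_{i-1}\setminus\mathcal A_i)\le2(D+1)(N+1)^{(d+3)\tau}\exp\bigl(-1/(C\sigma^2\Theta^d)\bigr).$$
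For small enough $c$ in (5), summing over $i\le\tau$ yields $\mathbb P(\mathcal A_\tau)\ge1-N^{-10d\tau}$.

**Step 6 (From Schur complements to the inverse).** Work on $\mathcal A_\tau$ at time $1$, with $I=\emptyset$. For $u\in H_j$ and $j\ge1$, the polynomial
$$g=(\theta j\sqrt p)^{-1}\sum_vx_v\,\Pi_{j-1}\partial_vu$$
has degree-$j$ component $u$. Subtracting its lower orthogonal components gives
$$\Pi_ju=g-(\theta j\sqrt p)^{-1}\sum_{l<j}\sum_v\Pi_lQ_l^{-1}G_{\{v\},l,j-1}\,\partial_vu.$$
By (11), only $l\ge j-2$ contributes, and $|G_{\{v\},l,j-1}|_\tau\le C$. Multiplication by $x_v$ is a contraction of $L^2(\nu)$. Hence
$$|\Pi_j|_\tau\le CN^{3/2}\max_{l<j}|\Pi_l|_\tau,$$
and so $|\Pi_j|_\tau\le N^{2j}$. Since $\Lambda^{-1}=\sum_{j\le D}\Pi_jQ_j^{-1}\Pi_j^\top$, we get $|\Lambda^{-1}|_\tau\le N^{5D}$.

It remains to bound $\Lambda$. With $h_S=\prod_{v\in S}h_v$, each $u\in H_j$ equals $\theta^{-j}\sum_S\langle u,h_S\rangle h_S$, summed over admissible $j$-sets. Expanding the products shows that each $f\in P_D$ has a representation
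$$f=\sum_{|S|\le D}f_Sx_S,\qquad\sum_S|f_S|\le(D+1)(4N^{3/2})^D\|f\|\le N^{2D}\|f\|. \tag{14}$$
For admissible $S$ with $|S|\le2D$, the coefficients of $\mu[x_S]=p^{|S|}Q_0^S$ up to order $\tau$ are at most $1$ in absolute value. For other $S$, $x_S=0$. Thus $\|[z^i]\Lambda\|\le N^{4D}$. The last claim of the theorem follows from $\mu[1]=Q_0^\emptyset$. ∎

### A.2 Proof of Lemma 1

For $z\in[0,z_0]$ we have $\|F(z)F'(z)-\mathrm{Id}\|\le(\tau+1)^2K^2z_0^h\le1/2$. So $F(z)$ is invertible, and $\|F(z)^{-1}\|\le2\|F'(z)\|\le2(\tau+1)K$. ∎

## B Proofs for Hypergraphic Planted Clique

### B.1 Proof of Lemma 2

Clique constraints are too strong to satisfy (5). We use Theorem 3 only to identify a power of $N$, and obtain the constants by counting.

**Step 1 (The coefficients of $M$).** Expanding $(1-p)^{N-|T|}$ gives
$$M_t(I,J)=\sum_{U\supseteq I\cup J,\ |U\setminus I|=t}\ \ \sum_{I\cup J\subseteq T\subseteq U}(-1)^{|U\setminus T|}w_I(T). \tag{15}$$
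The inner sum equals $\sum\zeta_H$, taken over those $H$ that have no member inside $I$ and satisfy $V(H)\cup I\cup J=U$. Different sets $U$ therefore give orthogonal terms.

Each $w_I(T)$ has at most $t(\ell+t)^{d-1}$ factors, all lying in $[0,1/q]$. So each inner sum is at most $\Gamma$ in absolute value, and $\mathbb EM_t(I,J)^2\le N^t\Gamma^2$.

**Step 2 (The second moment of $C_t$ is a polynomial in $N$).** We have $M_0^{-1}(I,J)=(-1)^{|I\setminus J|}\mathbf 1\{J\subseteq I\}$, and
$$C_t=\sum_{a\ge0}\ \sum_{\substack{t_1+\dots+t_a=t\\ t_1,\dots,t_a\ge1}}(-1)^aM_0^{-1}M_{t_1}M_0^{-1}\cdots M_{t_a}M_0^{-1}.$$
By (15), $C_t(I,J)$ is a signed sum over certain chains
$$I\supseteq I_1\subseteq U_1\supseteq T_1\supseteq J_1\supseteq I_2\subseteq\cdots\supseteq J_a\supseteq J.$$
Each chain contributes a product of at most $t(\ell+t)^{d-1}$ factors $1+\zeta_e$.

Along a chain there are $t$ insertions and at most $\ell+t$ deletions, and at most $\ell+t$ vertices appear. Listing the changed vertices, with separators between steps, encodes the chain as a word of length at most $\ell+6t$.

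Let $\gamma_R$ collect the chains whose vertices outside $I\cup J$ are exactly $R$. Then $|R|\le t$, $|\gamma_R|\le\Gamma$, and $\gamma_R$ does not depend on $N$. By symmetry,
$$\mathbb EC_t(I,J)^2=\sum_{u=0}^{2t}\binom{N-|I\cup J|}{u}b_u,\qquad|b_u|\le3^u\Gamma^2. \tag{16}$$
Here $b_u$ is the sum of $\mathbb E\gamma_R\gamma_{R'}$ over pairs whose union is a fixed $u$-set. It does not depend on $N$.

Since $2t+1\le3^t$, it suffices to prove that $b_u=0$ for $u>t+18\ell$. For this we may fix $q,\ell,t,I,J$ and let $N\to\infty$.

**Step 3 (Weak weights).** Replace every $1+\zeta_e$ by $1+y\zeta_e$, giving $M(p,y)$ and $C_t(y)$. By Step 2, $C_t(y)$ is a polynomial in $y$ of degree at most $t(\ell+t)^{d-1}$. Fix an integer $\tau\ge\ell+t(\ell+t)^{d-1}$. Choose $\sigma\asymp(\log N)^{-1/2}$ so that (5) holds for all $p\le N^{-1/2}$.

Let $\xi_e$ be $B_e$ stopped on leaving the interval $(-1/\log N,\ (1/q-1)/\log N)$. Its exit value has the law of $\zeta_e/\log N$, and we couple the two. Except with probability $N^de^{-\Omega(\log^2N)}$, all exits occur before time $1$.

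For large $N$, the weights $W_e=1+z\sigma\xi_e$ satisfy (4), with $\psi_e=z\sigma/(1+z\sigma\xi_e)$ before the exit and $\psi_e=0$ after it. If all exits have occurred, then $W_e(1)=1+y\zeta_e$ with $y=z\sigma/\log N$.

Apply Theorem 3 with the Bernoulli law and $D=\ell$. By (14), passing to the monomial basis costs a factor of at most $N^{4\ell}$. The matrix $M^{-1}$ is the inverse moment matrix in that basis, with column $J$ multiplied by $p^{|J|}\prod_{e\subseteq J}(1+y\zeta_e)$. So for each $p\in[1/N,N^{-1/2}]$, with probability $1-O(N^{-10d\tau})$,
$$\bigl|[y^i]M(p,y)^{-1}(I,J)\bigr|\le N^{9\ell+o(1)}\qquad(i\le\tau). \tag{17}$$

**Step 4 (Extracting the coefficient of $p^t$).** The entries of $[y^i]M$ have degree at most $\ell+di$ in $p$. Using the orthonormal basis of the Bernoulli law,
$$M(p,0)^{-1}(I,J)=(-1)^{|I|+|J|}\sum_{K\supseteq I\cup J,\ |K|\le\ell}\frac{p^{|K\setminus I|}}{(1-p)^{|K|}}.$$
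The Neumann series in $y$ now shows that
$$(1-p)^{\ell(i+1)}\,[y^i]M(p,y)^{-1}(I,J)$$
is a polynomial in $p$. For $i\le\tau$, its degree is less than some integer $m$ that does not depend on $N$.

Apply (17) at the points $p=jN^{-1/2}/m$, $1\le j\le m$, and interpolate. The coefficient of $p^a$ in this polynomial is at most $N^{9\ell+a/2+o(1)}$ in absolute value. Multiply by the series $(1-p)^{-\ell(i+1)}$ and sum over $i\le\tau$. With probability $1-O(N^{-10d\tau})$, at $y=1$,
$$|C_t(I,J)|\le N^{9\ell+t/2+o(1)}.$$
On the exceptional event, use $|C_t(I,J)|\le\Gamma(N+1)^t$. We conclude that $\mathbb EC_t(I,J)^2\le N^{t+18\ell+o(1)}$. The polynomial (16) therefore has degree at most $t+18\ell$, as required. ∎

### B.2 Proof of Lemma 3

Substitute $p=zN^{-1/2-\epsilon/4}$, so that $p_0$ corresponds to $z_0=N^{-\epsilon/4}$. By Lemma 2 and (7), for $t\le\tau$ every entry of $[z^t]M$ and of $[z^t]M^{-1}$ has $L^2$ norm at most
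$$(2\tau+2)^{\ell+8t}\,q^{-t(2\tau)^{d-1}}N^{9\ell-\epsilon t/4}\le N^{10\ell}.$$
These matrices have side at most $N^{2\ell}$. By Markov's inequality, all $2\tau+2$ of them have Frobenius norm at most $K=N^{18\ell}$, except with probability $(2\tau+2)N^{-12\ell}\le N^{-11\ell}$.

Let $\hat M$ be $M$ with row $I$ truncated at order $\tau-|I|$. Then
$$L_p[x_{I\cup J}]=p^{|I|}w(I)\,\hat M(I,J).$$
By (7), $p_0^{|I|}w(I)\le1$. This proves the $L^2$ bound and (b).

For (a), note that $\hat M\,(M^{-1})^{\le\tau}\equiv\mathrm{Id}\pmod{z^{\tau-\ell+1}}$ and $z_0^{\tau-\ell+1}\le N^{-39\ell}$. Lemma 1 gives $\|\hat M^{-1}\|\le N^{19\ell}$ for all $p\in[0,p_0]$.

If $I$ is a clique and $J$ is not, then $\hat M(I,J)=0$. So $\hat M$ is block triangular, and its clique block is invertible with the same bound. Consequently the symmetric matrix $(L_p[x_{I\cup J}])$, indexed by cliques, is nonsingular for $0<p\le p_0$. At $p_0$ its inverse has norm at most $p_0^{-\ell}N^{19\ell}\le N^{20\ell}$.

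Divide row and column $I$ of this matrix by $(p^{|I|}w(I))^{1/2}$. As $p\downarrow0$ the result tends to the identity, because $L_p[x_{I\cup J}]=O(p^{|I\cup J|})$ and $\hat M(I,I)\to1$. By continuity of eigenvalues, the matrix is positive definite on all of $(0,p_0]$. Monomials of $g$ that are not cliques contribute nothing to $L[g^2]$, so (a) follows. ∎

### B.3 Proof of Theorem 4

Put $r=328D$ and $\tau=\lceil800r/\epsilon\rceil$. For small $c$, the hypothesis implies (7), and it forces $N^\epsilon$ to exceed any prescribed constant. Apply Lemma 3 at the levels $\ell=D$, $2D$ and $5r$, and work on all three events. Write $m=Np_0\ge N^{3/8}$ and $y=|x|/m-1$.

**Step 1 (The size concentrates under $L$).** By (6), $\mathbb EL[x_S]=p_0^{|S|}$ for $|S|\le\tau$. So $\mathbb EL[y^{4r}]$ is a normalized central moment of a binomial variable. Expand it over partitions without singletons, and use $4r\le\tau\le N^{1/128}$:
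$$\mathbb EL[y^{4r}]\le(4r)^{4r}m^{-2r}\le N^{-2r/3}.$$
The absolute values of the coefficients of $y^{4r}$ sum to at most $N^{4r}$. Lemma 3 at level $2r$ thus gives $\|L[y^{4r}]\|_{L^2}\le N^{26r}$. By Cauchy–Schwarz, the failure event at level $5r$ contributes at most $N^{26r-55r/2}\le N^{-r}$ in absolute value to the mean.

Off that event, $L[y^{4r}]\ge0$. Markov's inequality gives $L[y^{4r}]\le N^{-r/2}$, except with additional probability $2N^{-r/6}$. The total failure probability is at most $N^{-10}$.

**Step 2 (Concentration survives reweighting).** Let $\deg g\le D$. We may discard the monomials of $g$ that are not cliques and, unless none remain, normalize $\sum g_I^2=1$. Lemma 3 gives
$$L[g^2]\ge N^{-20D},\qquad L[g^4]\le N^{4D}\cdot N^{38D}.$$
Put $m_a=L[y^{2a}g^2]/L[g^2]$ for $0\le a\le r$. By Cauchy–Schwarz this sequence is log-convex with $m_0=1$, and
$$m_r\le\frac{(L[g^4]\,L[y^{4r}])^{1/2}}{L[g^2]}\le N^{41D-r/4}=N^{-r/8}.$$
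Hence, for $a\le r$,
$$|L[y^ag^2]|\le m_a^{1/2}L[g^2]\le N^{-a/16}L[g^2].$$

Let $\varphi$ be a monic polynomial of degree at most $2D$ with all roots in $[0,m/2]$. Then $\varphi(|x|)=\varphi(m)\prod_i(1+c_iy)$ with $0<c_i\le2$. Since $D\le N^{1/128}$, we have $(1+2N^{-1/16})^{2D}\le3/2$. Therefore
$$L[\varphi(|x|)\,g^2]\ge\tfrac12\varphi(m)\,L[g^2]\ge0. \tag{18}$$

**Step 3 (Exact size).** Let $2D\le\kappa\le N^{1/2-\epsilon}$, so that $2\kappa\le m/2$. For $|S|\le2D$ define
$$L'[x_S]=(\kappa)_{|S|}\,L\bigl[x_S\,(|x|-|S|)_{2D-|S|}\bigr].$$
This vanishes when $S$ contains a non-edge. Also $L'[1]>0$, by (18) with $g=1$.

For $|S|<2D$, the identity $\sum_{v\notin S}x_{S+v}=x_S(|x|-|S|)$ gives
$$\sum_{v\notin S}L'[x_{S+v}]=(\kappa-|S|)\,L'[x_S].$$
So $L'$ satisfies $|x|=\kappa$.

It remains to prove positivity. Modulo the size constraint, $x_S$ equals $\sum_{v\notin S}x_{S+v}/(\kappa-|S|)$. It therefore suffices to consider $f=\sum_{|I|=D}f_Ix_I$. Vandermonde's identity gives, for $0\le i\le D$,
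$$(\kappa)_{2D-i}\,(|x|-2D+i)_i=\sum_{s=0}^i\binom is(\kappa)_{2D-s}\,(|x|-\kappa)_s.$$
Put $g_S=\sum_{I\supseteq S}f_Ix_I$, so that
$$\sum_{|S|=s}g_S^2=\sum_{I,J}\binom{|I\cap J|}{s}f_If_J\,x_{I\cup J}.$$
Using Vandermonde's identity with $i=|I\cap J|$, we obtain
$$L'[f^2]=\sum_{s=0}^D(\kappa)_{2D-s}\sum_{|S|=s}L\bigl[(|x|-\kappa)_s\,g_S^2\bigr].$$
Every term is nonnegative by (18). Thus $\tilde{\mathbb E}=L'/L'[1]$ is the required pseudo-expectation. ∎

### B.4 Proof of Proposition 1

The expected number of $s$-cliques is at most $N^sq^{(s/d)^d}\le N^{-s}$. Suppose there are none. A pseudo-expectation of degree at least $s$ that satisfies (1) then has $\tilde{\mathbb E}x_S=0$ for every $s$-set $S$. The size constraint, however, gives $\sum_{|S|=s}\tilde{\mathbb E}x_S=\binom\kappa s>0$. This is a contradiction. ∎

## C Proofs for High-order Clustering

### C.1 Proof of Theorem 5

Write $U=u_1\circ\cdots\circ u_d$. Since $D\ge d$, the entries of $\tilde{\mathbb E}U$ lie in $[0,1]$ and sum to $k^d$. So $V_D$ is convex and $k^{d/2}$-Lipschitz. The Gaussian Poincaré inequality gives the variance bound.

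**Step 1 (Upper bound).** First, $|V_D(\mathcal Z)|\le k^d\max|\mathcal Z_{i_1\dots i_d}|$, whose mean is at most $Ck^d\sqrt{\log n}$.

For even $d$, Cauchy–Schwarz bounds $|V_D|$ by $k^{d/2}$ times the norm of a square matricization of $\mathcal Z$. That norm has mean $O(n^{d/4})$.

For $d=2h+1$, view the slices of $\mathcal Z$ along the first mode as $n^h\times n^h$ matrices $Z_i$. Let $a$ and $b$ be the outer products of the first and last $h$ of $u_2,\dots,u_d$. Then
$$V_D^2\le k\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_i(a^\top Z_ib)^2\le k^d\Bigl(n+\Bigl\|\sum_i(Z_i\otimes Z_i-\mathbb EZ_i\otimes Z_i)\Bigr\|\Bigr).$$
By symmetrization and the matrix Khintchine inequality, the last norm has mean at most
$$C\bigl(n\log n\cdot\mathbb E\|Z_1\|^4\bigr)^{1/2}\le Cn^{d/2}\sqrt{\log n}.$$
Together these bounds give $\mathbb E|V_D|\le CV^*\sqrt{\log n}$.

**Step 2 (Encoding clusters by one-hot blocks).** Put
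$$s=\lceil k/\sqrt n\rceil,\qquad b=\lfloor k/s\rfloor,\qquad m=\lfloor(n-s)/b\rfloor.$$
For large $n$ we have $b\le\sqrt n\le2m$, $bs\ge k/2$ and $m\ge2s$.

Choose an $s$-set $F\subset\mathbb Z_m$ whose nontrivial Fourier coefficients are at most $C\sqrt{s\log n}$ in modulus. A random $s$-set works, by Hoeffding's inequality for sampling without replacement.

Use the one-hot law with $b$ blocks of size $m$ in each of the $d$ modes. Then $N=dbm\asymp n$, $p=1/m$ and $Np^2\le2d$. Let $x_l$ be the one-hot vector of mode $l$, and let $X=x_1\circ\cdots\circ x_d$.

Define $u_l\in\{0,1\}^n$ from $x_l$ as follows. A block that selects $j\in\mathbb Z_m$ contributes the indicator of $F+j$. Among the $n-bm\ge s$ remaining coordinates, fix $k-bs$ to one and the rest to zero. Then $|u_l|=k$ identically, and each coordinate of $u_l$ has degree at most one in $x_l$.

Let $A$ be the $n\times bm$ matrix whose column for vertex $j$ of a block is $\mathbf 1_{F+j}-(s/m)\mathbf 1$ on that block and zero elsewhere. Its blocks are circulant, so
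$$\rho:=\|A\|\le C\sqrt{s\log n},\qquad\langle Ax_l,u_l\rangle=bs(1-s/m)\ge k/4. \tag{19}$$

**Step 3 (The pseudo-expectation).** Add independent Gaussian noise to $(A^\top/\rho)^{\otimes d}\mathcal Z$ to obtain a standard Gaussian tensor $B$. This is possible because $\|A/\rho\|=1$. Then $\mathbb E[\mathcal Z\mid B]=(A/\rho)^{\otimes d}B$.

Regard the entries of $B$ as the time-one values of independent Brownian motions. Take $W_e(t)=\exp(z\sigma B_e(t)-z^2\sigma^2t/2)$, which satisfies (4) with $\psi_e=\sigma z$. Choose
$$\tau=\lceil20D\log_2N\rceil,\qquad\sigma^2=c/(\tau^{d+1}\log N),$$
so that (5) holds. At time one, $w=\exp(z\sigma\langle B,X\rangle-z^2\sigma^2b^d/2)$. Let $\hat w$ be $w^{\le\tau}$ evaluated at $z=1/2$, and put $L[f]=\mathbb E_\nu[\hat wf]$.

On the event of Theorem 3, Lemma 1 shows that $\Lambda^{\le\tau}(z)$ is nonsingular on $[0,1/2]$. It equals the identity at $z=0$, so it is positive definite at $z=1/2$. Also $L[1]\in[1/2,2]$. Hence $L/L[1]$ induces a feasible point of (2), and
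$$L\langle\mathcal Z,U\rangle\le2\max(V_D(\mathcal Z),0).$$

**Step 4 (Its value).** The coefficients of $w$ are multiples of Hermite polynomials in $\langle B,X\rangle/b^{d/2}$. So for each fixed $x$,
$$\mathbb E[\hat wB]=\tfrac\sigma2X,\qquad\mathbb E\hat w^2\le3N^{d\tau}.$$
With (19), this gives
$$\mathbb E\,L\langle\mathcal Z,U\rangle=\frac{\sigma}{2\rho^d}\,\mathbb E_\nu\prod_l\langle Ax_l,u_l\rangle\ge\frac\sigma2\Bigl(\frac k{4\rho}\Bigr)^d.$$
By Hölder's inequality, the exceptional event contributes at most $CN^{d\tau/2}k^{d/2}N^{-10d\tau/4}\le1$ in absolute value.

Finally, $V_D(\mathcal Z)\ge\langle\mathcal Z,U_0\rangle$ for any fixed feasible integral $U_0$. So the negative part of $V_D(\mathcal Z)$ has mean at most $k^{d/2}/2$. Therefore
$$\mathbb EV_D(\mathcal Z)\ge\frac\sigma4\Bigl(\frac k{4\rho}\Bigr)^d-k^{d/2}.$$
Substituting $\sigma$, $\rho$ and $s\le2(1\vee k/\sqrt n)$ finishes the proof. ∎

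### C.2 Proof of Theorem 6

Under (3), $V^*\asymp k^dn^{-\beta^*}$. The ratio $V^*/k^{d/2}=(k\wedge\sqrt n)^{d/2}$ grows polynomially in $n$.

**(i)** Compare a maximizer with the planted solution $U^*$:
$$\lambda\,\tilde{\mathbb E}\langle U^*,U\rangle\ge\lambda k^d+\langle\mathcal Z,U^*\rangle-V_D(\mathcal Z).$$
By Theorem 5 and Markov's inequality, the last two terms are $o(\lambda k^d)$ with high probability.

**(ii)** For small $\delta$ and large $n$, Theorem 5 gives
$$\mathbb EV_D(\mathcal Z)\ge n^{2\delta}(\lambda k^d+k^{d/2}). \tag{20}$$
Chebyshev's inequality yields the first claim. The signal contributes between $0$ and $\lambda k^d$ to the objective of any feasible point. So $V_D(\mathcal Y)\le(1+n^{-\delta})V_D(\mathcal Z)$, while a maximizer for $\mathcal Z$ has objective at least $V_D(\mathcal Z)$ on $\mathcal Y$.

**(iii)** Let $V'$ be the maximum of $\tilde{\mathbb E}\sum_e(\mathbf 1\{e\in G_0\}-q_2)x_e$ subject to $|x|=dk$. Split the vertices into $d$ parts of size $n$. Let $\mathcal T$ be the centered adjacency tensor of the $d$-sets that meet every part. A maximizer of (2) for $\mathcal T$ is feasible for $V'$ and is independent of the other edges. Hence $\mathbb EV'\ge\mathbb EV_D(\mathcal T)$.

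Among mean-zero laws on an interval, the law on the two endpoints maximizes the mean of every convex function. Let $\mathcal R$ be a tensor of independent random signs. Applying this fact one coordinate at a time gives
$$\mathbb EV_D(\mathcal T)\ge(q_2\wedge(1-q_2))\,\mathbb EV_D(\mathcal R).$$
Applying it conditionally on the absolute values of the entries of $\mathcal Z$ gives
$$\mathbb EV_D(\mathcal Z)\le C\sqrt{\log n}\ \mathbb EV_D(\mathcal R).$$

A convex $K$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $K^2$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Thus $\operatorname{Var}V'\le(dk)^d$. With (20), this shows that $V'\ge n^\delta(\lambda k^d+k^{d/2})$ with high probability.

Adding edges cannot decrease the objective. So a maximizer for $V'$ has value at least $q_2\binom{dk}d+V'$ on $G$. The planted set contains only $(q_2+\lambda)\binom{dk}d+O_P(k^{d/2})$ edges, which is smaller with high probability. ∎
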